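\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\err}{\mathrm{err}_2}
\newcommand{\SIM}{\mathrm{SIM}}
\newcommand{\Pair}{\mathsf{Pair}}
\DeclareMathOperator*{\ex}{\mathbb{E}}
\DeclareMathOperator{\poly}{poly}

\title{Agnostically Learning Single-Index Models using Neighboring Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

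\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the theorem of Gollakota, Gopalan, Klivans and Stavropoulos on agnostically learning Single-Index Models (SIMs) with unknown monotone Lipschitz activations, under a second moment assumption alone. Our algorithm sorts a fresh batch of examples along its current weight vector and makes a Perceptron update on the difference of two neighbors. The analysis consists of a one-line inequality, a leave-one-out identity and the usual bound on the growth of the Perceptron's weights. It uses no omnipredictors, matching losses, calibration, isotonic regression or uniform convergence. The only result we quote is Hoeffding's inequality, which serves to amplify the success probability.
\end{abstract}

\section{Introduction}

A Single-Index Model (SIM) is a function $\x\mapsto\sigma(\w\cdot\x)$ in which both the weight vector $\w$ and the monotone activation $\sigma$ are unknown. When $\ex[y|\x]$ is itself a SIM with a Lipschitz activation, and the features are bounded, the Isotron algorithm learns it in polynomial time \cite{KS09,KKKS11}.

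In the agnostic setting, the examples come from a distribution $D$ over $\R^d\times[0,1]$ whose labels need not follow any model. A predictor $p$ is judged by its squared error $\err(p)=\ex_{(\x,y)\sim D}[(y-p(\x))^2]$. The benchmark $\opt$ is the least error of a SIM with $\|\w\|_2\le B$ and a monotone $1$-Lipschitz activation. Gollakota, Gopalan, Klivans and Stavropoulos proved the following guarantee \cite[Theorem 3.1]{GGKS23}, and our purpose is to give it a simpler proof.

\begin{theorem}[Informal, see Theorem \ref{thm:main}]\label{thm:informal}
Suppose that the features have second moment at most $\lambda$ in every direction. Then, using $\poly(d,B,\lambda,1/\epsilon)$ time and samples, one can find with high probability a predictor $p$ with
\[
\err(p)\le O\big(B\sqrt{\lambda\,\opt}\big)+\epsilon .
\]
\end{theorem}

The explicit bound we prove, for all $B,\lambda>0$, is $4B\sqrt{\lambda\,\opt}+4\,\opt+\epsilon$. The $O(\cdot)$ absorbs the term $4\,\opt$ when $B\sqrt\lambda=\Omega(1)$. This normalization is implicit in \cite{GGKS23}, and without it the displayed bound is unattainable (see Section \ref{sec:necessity}).

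Our approach is to compare examples with each other. Suppose that we predict the label $y$ of a point $\x$ by copying the label $y'$ of another example $(\x',y')$, so that the loss is $(y-y')^2$. For a monotone Lipschitz SIM, a large change in value requires a large change of the same sign in the projection. Hence, if some SIM fits the labels well and our expected loss is large, the vector $(y-y')(\x-\x')$ must have a large mean.

It remains to choose pairs for which this mean is small. We keep the running sum $\w$ of these vectors, and take each new pair to be neighbors in a batch sorted by $\w\cdot\x$. Each new term is then almost orthogonal to $\w$. After $n$ steps the sum has length of order $\sqrt n$, so the average term tends to zero.

\subsection{Background and Relation to Prior Work}

The proof in \cite{GGKS23} has three stages. It first takes the calibrated multiaccuracy algorithm and the omniprediction theorem of \cite{GHKRW23}, and adapts their proofs to unbounded features and real labels. It then converts matching loss into squared error for bi-Lipschitz activations, by convex duality. Finally, it approximates a general activation by a bi-Lipschitz one with a suitably bounded inverse.

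The closest later work is that of Hu, Tian and Yang \cite{HTY25}, who obtain a simpler omnipredictor from the Isotron. Their analysis assumes bounded features, and uses the optimality conditions of Lipschitz isotonic regression, a regret bound and Rademacher complexity estimates. It offers an alternative to the first stage, as do recent general constructions of omnipredictors \cite{NR26}, but the conversion to squared error is still needed. The work of \cite{BHHJT26} shows that a single SIM can be an omnipredictor, without claiming a polynomial running time in general. Under stronger assumptions on the marginal, error $O(\opt)+\epsilon$ is achievable \cite{ZWDD24,WZDD25}. Our proof dispenses with all three stages. In particular, it never fits, inverts or perturbs an activation, and it never truncates the features.

Several of our ingredients are classical. Alternating Perceptron updates with a one-dimensional predictor built from fresh samples is the design of the Isotron \cite{KS09}. That a monotone Lipschitz function correlates with its argument is central there and in \cite{Kal04}. Lemma \ref{lem:pointwise} is a noisy form of this fact, and plays the part that the pointwise distortion bounds play in \cite{GGKS23}. Our bound on the weights follows Novikoff \cite{Nov62}. Training on differences of examples is standard in ranking \cite{HGO00}, and differencing adjacent observations to remove an unknown function is standard in semiparametric regression \cite{Yat97}. Our predictor is a one-sided version of the nearest neighbor rule \cite{CH67}, analyzed by a leave-one-out argument as in \cite{HLW94}. To our knowledge, the new step is to use a single pair of neighbors both as the test of the predictor and as the Perceptron update.

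\paragraph{Limitations and directions for future work.} We recover the error rate of \cite{GGKS23} and do not improve it. Our output, like theirs, need not be a SIM, and we do not claim that it is an omnipredictor. We have also not optimized the sample complexity. It would be interesting to know whether one batch can be reused across rounds with an equally short analysis.

\subsection{Preliminaries}

We write $[n]=\{1,\dots,n\}$. Running time counts arithmetic operations and comparisons.

\begin{definition}[Bounded Second Moments]
A distribution $D$ over $\R^d\times[0,1]$ has $\lambda$-bounded second moments if $\ex_D[(\vv\cdot\x)^2]\le\lambda\|\vv\|_2^2$ for all $\vv\in\R^d$. Summing over coordinates gives $\ex_D\|\x\|_2^2\le d\lambda$.
\end{definition}

\begin{definition}[SIMs]
The class $\SIM_B$ consists of the functions $\x\mapsto\sigma(\w\cdot\x)$ with $\|\w\|_2\le B$ and $\sigma:\R\to\R$ monotone and $1$-Lipschitz. We set $\opt=\inf_{h\in\SIM_B}\err(h)$.
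\end{definition}

We may take $\sigma$ to be non-decreasing, by passing to $t\mapsto\sigma(-t)$ and $-\w$ if necessary. The constant $1/2$ belongs to $\SIM_B$, so $\opt\le1/4$.

We use Hoeffding's inequality \cite{Hoe63} in the following form: the average of $k$ i.i.d.\ random variables in $[0,1]$ exceeds their mean by more than $s>0$ with probability at most $e^{-2ks^2}$.

\section{A Distortion Bound for Pairs of Examples}\label{sec:distortion}

In this section, we bound the cost of predicting one example's label by another's. This is the only part of the proof in which activations appear.

\begin{theorem}[Label Differences through Feature Differences]\label{thm:pairs}
Let $D$ have $\lambda$-bounded second moments. Let $(\x,y)$ and $(\x',y')$ each have distribution $D$, with arbitrary dependence between them. Then
\[
\ex[(y-y')^2]\le 4B\sqrt{\lambda\,\opt}+4\,\opt+B\,\big\|\ex[(y-y')(\x-\x')]\big\|_2 .
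\]
\end{theorem}

The theorem rests on an inequality about real numbers. Here and below, $\Delta a$ stands for $a-a'$.

\begin{lemma}[Pointwise Distortion Bound for Pairs]\label{lem:pointwise}
Let $\sigma$ be non-decreasing and $1$-Lipschitz. If $y=\sigma(z)+r$ and $y'=\sigma(z')+r'$, then
\[
(\Delta y)^2\le |\Delta r|\,|\Delta z|+(\Delta r)^2+\Delta y\,\Delta z .
\]
\end{lemma}

\begin{proof}
We have $\Delta y=\Delta r+c\,\Delta z$ for some $c\in[0,1]$. Therefore
\[
\Delta y\,(\Delta y-\Delta z)=(\Delta r)^2+(2c-1)\,\Delta r\,\Delta z-c(1-c)(\Delta z)^2\le(\Delta r)^2+|\Delta r|\,|\Delta z|.\qedhere
\]
\end{proof}

Taking expectations and using Cauchy--Schwarz gives Theorem \ref{thm:pairs}. The calculation is in Appendix \ref{app:pairs}.

\section{Agnostically Learning Single-Index Models}\label{sec:main}

We now state the main theorem in full, and prove it by producing pairs for which the last term in Theorem \ref{thm:pairs} is small.

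\begin{theorem}[Agnostically Learning SIMs]\label{thm:main}
Let $B,\lambda>0$ and $\epsilon,\delta\in(0,1)$, and let $D$ be a distribution over $\R^d\times[0,1]$ with $\lambda$-bounded second moments. Given these parameters and samples from $D$, one can compute, with time and sample complexity $\poly(d,B,\lambda,\frac1\epsilon,\log\frac1\delta)$, a predictor $p:\R^d\to[0,1]$ that with probability at least $1-\delta$ satisfies
\[
\err(p)\le 4B\sqrt{\lambda\,\opt}+4\,\opt+\epsilon .
\]
\end{theorem}

The algorithm obtains its pairs and its predictors from the following procedure.

\begin{definition}[Neighboring Pairs]
For $n\ge2$ and $\w\in\R^d$, the procedure $\Pair_n(\w)$ works as follows.
\begin{enumerate}
\item Draw a fresh batch $(\X_i,Y_i)_{i\in[n]}$ of independent examples from $D$. Sort the indices by increasing $\w\cdot\X_i$, breaking ties by index. Let $\pi(i)$ be the predecessor of $i$ in this order, where the predecessor of the first index is the last one.
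\item Draw an independent uniform $j\in[n]$. Return the two examples $(\x,y)=(\X_j,Y_j)$ and $(\x',y')=(\X_{\pi(j)},Y_{\pi(j)})$.
\item Return also the predictor $q:\R^d\to[0,1]$, where $q(\uu)$ is the label of the predecessor that $j$ would have if $\X_j$ were replaced by $\uu$.
\end{enumerate}
\end{definition}

Thus $q(\uu)$ is a step function of $\w\cdot\uu$, read off from the other $n-1$ examples. We close the order into a cycle so that $\pi$ is a permutation. This ensures that passing to a neighbor does not bias the distribution, which is the first of the three properties we need.

\begin{lemma}[Properties of Neighboring Pairs]\label{lem:neighbors}
Let $D$ have $\lambda$-bounded second moments. For every fixed $\w\in\R^d$ and $n\ge2$, the output of $\Pair_n(\w)$ satisfies the following.
\begin{enumerate}
\item[(a)] Each of $(\x,y)$ and $(\x',y')$ has distribution $D$.
\item[(b)] $\ex[\err(q)]=\ex[(y-y')^2]$.
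\item[(c)] $\ex|\w\cdot(\x-\x')|\le4\|\w\|_2\sqrt{\lambda/n}$.
\end{enumerate}
\end{lemma}

With this lemma, which is verified in Appendix \ref{app:neighbors}, the main theorem follows from the Perceptron argument.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $n=1+\lceil256\,d\lambda B^2/\epsilon^2\rceil$. A \emph{run} starts from $\w_1=0$. In round $t=1,\dots,n$, it calls $\Pair_n(\w_t)$ to obtain $(\x_t,y_t)$, $(\x_t',y_t')$ and $q_t$, and sets
\[
\w_{t+1}=\w_t+(y_t-y_t')(\x_t-\x_t').
\]
The batches are fresh, so Lemma \ref{lem:neighbors} applies to round $t$ conditionally on $\w_t$.

We first bound the weights. Since $|\Delta y_t|\le1$, we have $\|\w_{t+1}\|_2^2\le\|\w_t\|_2^2+2|\w_t\cdot\Delta\x_t|+\|\Delta\x_t\|_2^2$. Applying (c) to the middle term and (a) to $\|\Delta\x_t\|_2^2\le2\|\x_t\|_2^2+2\|\x_t'\|_2^2$ gives
\[
\ex\big[\|\w_{t+1}\|_2^2\,\big|\,\w_t\big]
\le\|\w_t\|_2^2+8\|\w_t\|_2\sqrt{\lambda/n}+4d\lambda
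\le\Big(1+\frac1n\Big)\|\w_t\|_2^2+20\,d\lambda ,
\]
where the second step uses $8ab\le a^2+16b^2$. As $(1+1/n)^n\le3$, unrolling the recursion yields $\ex\|\w_{n+1}\|_2^2\le60\,d\lambda n$. In particular, $\|\ex[\w_{n+1}]\|_2\le8\sqrt{d\lambda n}$.

Next, let $Z=\frac1n\sum_{t=1}^n\err(q_t)$, and let $\tau\in[n]$ be uniform and independent of the run. By (a), each of $(\x_\tau,y_\tau)$ and $(\x'_\tau,y'_\tau)$ has distribution $D$. By the update rule, $\ex[\Delta y_\tau\,\Delta\x_\tau]=\ex[\w_{n+1}]/n$. Hence (b) and Theorem \ref{thm:pairs} give
\[
\ex[Z]=\ex[(\Delta y_\tau)^2]\le4B\sqrt{\lambda\,\opt}+4\,\opt+8B\sqrt{d\lambda/n},
\]
and the last term is at most $\epsilon/2$ by the choice of $n$.

The algorithm performs $k=\lceil2\ln(1/\delta)/\epsilon^2\rceil$ independent runs and outputs the average $p$ of all $kn$ predictors. By convexity of the square, $\err(p)$ is at most the average of the $k$ independent copies of $Z\in[0,1]$. By Hoeffding's inequality, this average is at most $\ex[Z]+\epsilon/2$ with probability at least $1-\delta$. The algorithm uses $kn^2$ samples and $O(kn^2(d+\log n))$ time, and $p$ can be evaluated within the same time bound.
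\end{proof}

\section{Necessity of the Normalization}\label{sec:necessity}

Lastly, we check that Theorem \ref{thm:main} gives the bound $O(B\sqrt{\lambda\,\opt})+\epsilon$ of \cite{GGKS23} for all values of $B$ and $\lambda$ at which such a guarantee can hold.

\begin{proposition}[Range of the Guarantee]
Let $B,\lambda,C>0$. If $CB\sqrt\lambda\ge1/2$, then the bound of Theorem \ref{thm:main} is at most $4(C+1)B\sqrt{\lambda\,\opt}+\epsilon$. If $CB\sqrt\lambda<1/2$, then for some $\epsilon>0$ and some $D$ with $\lambda$-bounded second moments, no predictor has error at most $CB\sqrt{\lambda\,\opt}+\epsilon$.
\end{proposition}

\begin{proof}
In the first case, $\opt\le1/4$ gives $\opt\le\frac12\sqrt{\opt}\le CB\sqrt{\lambda\,\opt}$. In the second, let $\x=0$ and let $y$ be uniform on $\{0,1\}$. Every predictor has error at least $\opt=1/4$, whereas $CB\sqrt{\lambda\,\opt}<1/4$.
\end{proof}

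\appendix

\section{Proofs from Section \ref{sec:distortion}}\label{app:pairs}

\begin{proof}[Proof of Theorem \ref{thm:pairs}]
Fix $h(\x)=\sigma(\w^*\cdot\x)$ in $\SIM_B$, with $\sigma$ non-decreasing. Its error is finite, since $\sigma$ is Lipschitz and $\x$ has finite second moments. Let $z=\w^*\cdot\x$ and $r=y-\sigma(z)$, and define $z',r'$ in the same way from $(\x',y')$. Both examples have distribution $D$, so the inequality $(a-a')^2\le2a^2+2(a')^2$ gives
\[
\ex[(\Delta r)^2]\le4\,\err(h)\qquad\text{and}\qquad\ex[(\Delta z)^2]\le4\lambda B^2 .
\]
Taking expectations in Lemma \ref{lem:pointwise} and applying Cauchy--Schwarz to $\ex[|\Delta r|\,|\Delta z|]$, we get
\[
\ex[(\Delta y)^2]\le4B\sqrt{\lambda\,\err(h)}+4\,\err(h)+\w^*\cdot\ex[\Delta y\,\Delta\x].
\]
The last term is at most $B\,\|\ex[\Delta y\,\Delta\x]\|_2$. Now take the infimum over $h$.
\end{proof}

\section{Proofs from Section \ref{sec:main}}\label{app:neighbors}

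\begin{proof}[Proof of Lemma \ref{lem:neighbors}]
(a) Given the batch, $\pi$ is a fixed permutation, so each of $j$ and $\pi(j)$ is uniform on $[n]$. A uniformly chosen member of the batch has distribution $D$.

(b) The predictor $q$ is determined by $j$ and the examples with index other than $j$. Conditionally on these, $(\X_j,Y_j)$ still has distribution $D$. Hence $\ex[\err(q)]=\ex[(Y_j-q(\X_j))^2]$, and $q(\X_j)=Y_{\pi(j)}$ by definition.

(c) Let $s_i=\w\cdot\X_i$. The gaps between consecutive sorted values add up to $\max_is_i-\min_is_i$, and the step that closes the cycle contributes the same amount. Therefore
\[
\sum_{i=1}^n|s_i-s_{\pi(i)}|=2\big(\max_is_i-\min_is_i\big)\le4\Big(\sum_{i=1}^ns_i^2\Big)^{1/2}.
\]
The left side has expectation $n\ex|\w\cdot(\x-\x')|$. By Jensen's inequality, the right side has expectation at most $4\|\w\|_2\sqrt{\lambda n}$. Dividing by $n$ proves the claim.
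\end{proof}

\end{document}
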